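# Robust tensor decomposition via t-SVD under saturation: Near-optimal exact recovery for Gaussian factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saturating sensor reports a value only when it lies in $(-\tau,\tau)$, and otherwise reports its sign. This paper studies robust tensor decomposition from such measurements. The signal is a $d_1\times d_2\times d_3$ tensor ($d_1\ge d_2$) of tubal rank $r$, with Gaussian factors, a well-conditioned core and unit-variance entries, and $rd_3$ is at least polylogarithmic. A polynomial-time iteration is shown to converge linearly to the signal once $\tau$ exceeds $r/d_2$ by a polylogarithmic factor. At that level the unsaturated entries barely outnumber the degrees of freedom. The method tolerates random element-wise or tube-wise outliers with symmetric values. Their rate may be inverse polylogarithmic for an arbitrary law, or any constant below one if the law is not concentrated near zero. The method is also stable under small symmetric noise. Conversely, no estimator is exact for $\tau\ll r/d_2$, and the usual tubal nuclear norm estimators already fail for $\tau\ll\sqrt{r/d_2}$.

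**Keywords:** Tensor recovery, Tensor SVD, Saturation, Outliers, Exact recovery

## 1. Introduction

Robust tensor decomposition (RTD) estimates a low-rank signal $L$ from its sum with outliers $S$ and noise $E$. The tubal rank, defined through the tensor SVD (t-SVD) [2], is a popular model for $L$. Under incoherence conditions, its convex surrogate, the tubal nuclear norm (TNN), gives exact recovery from random corruptions [3] and from random samples [4]. Wang, Jin and Tang [1] proved near-minimax error bounds for a TNN-penalized least squares estimator. They closed by proposing tensor estimation under saturation as a direction for further work. We take up that problem in the form

$$Y=\mathrm{clip}_\tau(L+S+E),\qquad \mathrm{clip}_\tau(x)=\max\{-\tau,\min\{x,\tau\}\},\tag{1}$$

and ask how small $\tau$ can be.

The signal itself decides which entries can be read, so theory for random sampling does not apply. Published results for this kind of sampling concern matrices. Teshima et al. [5] prove exact recovery from clipped entries by nuclear norm minimization. One of their conditions is that the unclipped entries carry more than half of the energy of every tangent direction. Liu et al. [6] observe the nonnegative entries of a positive semidefinite matrix. For Gaussian factors of at most logarithmic rank, they prove uniqueness and local strong convexity, and support their initialization by experiments. Bhattacharya and Chatterjee [7] prove consistency when the observation probability is a positive Lipschitz function of the entry. One-bit completion [8] relies on noise as a dither and is approximate. None of these gives exact recovery when almost every entry is saturated.

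This paper determines the smallest usable $\tau$, up to logarithmic factors, for signals with Gaussian factors. That class contains the synthetic signals of [1], after normalization. With $N=d_1d_2d_3$, the contributions are as follows.

- **Exact recovery (Theorem 1).** Let $rd_3\gtrsim\log^2N$, and let random symmetric outliers occur at rate at most $c/\log^4N$. Then $\tau\gtrsim(r\log N+\log^5N)/d_2$ suffices. With higher powers of $\log N$, any constant outlier rate below one is allowed, provided that the outlier law is not concentrated near zero. Symmetric noise bounded by $\sigma\le c\tau/\log^4N$ causes an error $O(\sigma/\tau)$.
- **Lower bounds (Theorems 2 and 3).** Every estimator needs $\tau\gtrsim r/d_2$. The estimator of [1] and its saturation-aware variants need $\tau\gtrsim\sqrt{r/d_2}$.
- **An algorithm (Theorem 4).** The readable entries are small, so they hardly react when a slice is rescaled. We add one unknown scale per slice and prove, under the same assumptions, that the enlarged system is well conditioned. This gives a convergence rate independent of $\tau$.

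Several ingredients are borrowed. Spectral initialization followed by local descent is standard [10], as is treating a sign as a noisy linear measurement [11]. The normalization is a signed form of Sinkhorn scaling [12], and the trimming rule comes from [13]. The main new step is a lower bound for the signal-dependent sampling operator (Lemma 1).

Section 2 gives preliminaries, and Section 3 formulates the problem. Section 4 states the guarantees, and Section 5 presents the algorithm. Section 6 concludes. All proofs are in the appendix.

## 2. Notations and preliminaries

### 2.1. Notations

Put $n=d_2$, $m=d_3$, $M=nm$, $R=rm$ and $\ell=\log N$. A *slice* is a horizontal slice $X(i,:,:)$ or a lateral slice $X(:,j,:)$.

The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The root mean square of the entries of an array is $\|\cdot\|_{\rm av}$. The entrywise product is $\circ$. For vectors, $xy^\top$ and $\alpha\oplus\beta$ also denote the tensors with entries $x_iy_j$ and $\alpha_i+\beta_j$.

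The constants $c,C$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameter $\kappa$ of Section 3. A further constant $K$ is chosen last. **The symbol $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in everything except $\kappa$.** "W.h.p." means with failure probability $O(N^{-D})$, where any fixed $D$ can be obtained by enlarging the constants.

### 2.2. Tensor singular value decomposition

For a tensor $B$ with tubes of length $m$, let $[B]$ be the block circulant matrix
$$[B]_{(j,t),(l,s)}=B(j,l,s-t),\qquad s,t\in\mathbb Z_m.$$
The t-product and transpose [2] satisfy $[A*B]=[A][B]$ and $[B^\top]=[B]^\top$. The singular values of $[B]$ are those of the frontal slices of $\mathrm{fft}_3(B)$. The rank-$r$ truncated t-SVD keeps the largest $r$ of them at each frequency. The norms $\|B\|_{\rm sp}=\|[B]\|$ and $\|B\|_\star=\|[B]\|_*/m$ are dual to each other.

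A *factor* is a tensor with $r$ lateral slices. Its horizontal slices are vectors $b_j\in\mathbb R^R$. For $J=(j,t)$, the row $b_J$ of $[B]$ is a cyclic shift of $b_j$. We view a $d_1\times n\times m$ tensor as a $d_1\times M$ matrix with rows $X_i$, and write
$$A\diamond B=A*B^\top/\sqrt R,\qquad (A\diamond B)_{iJ}=\langle a_i,b_J\rangle/\sqrt R.$$

### 2.3. Probabilistic tools

Besides textbook Gaussian estimates [18], three results are used.

**Fact 1** (Matrix Bernstein [14]). Let $X_i$ be independent matrices with dimensions at most $N$ and $\|X_i\|\le b$. Then w.h.p.
$$\Big\|\sum(X_i-\mathbb EX_i)\Big\|\lesssim\sqrt{v\ell}+b\ell,\qquad v=\Big\|\sum\mathbb EX_iX_i^\top\Big\|\vee\Big\|\sum\mathbb EX_i^\top X_i\Big\|.$$
For positive semidefinite summands, $v\le b\|\sum\mathbb EX_i\|$.

We apply this conditionally on one factor, often when $\|X_i\|\le b$ holds only w.h.p. By Markov's inequality, the conditional failure probability is then also polynomially small w.h.p. We replace $X_i$ by zero on its failure event. All our summands have second moments polynomial in $N$, so this changes their means negligibly.

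**Fact 2** ([15, Theorem 1]). Let $(z_t)$ be a centered Gaussian vector with covariance $\mathbf T\preceq p\,\mathrm{diag}(\mathbf T)$. For nonnegative functions $f_t$,
$$\mathbb E\prod_t f_t(z_t)\le\prod_t\big(\mathbb Ef_t(z_t)^p\big)^{1/p}.$$

**Fact 3** (From [16, Theorem 3.1]). Let $\mathbb A$ be a set of matrices with Frobenius radius $d_F$, operator radius $d_{\rm op}$ and operator-norm covering numbers $\mathcal N(u)$. For a standard Gaussian vector $g$, w.h.p.
$$\sup_{\mathbf A\in\mathbb A}|\mathbf Ag|\lesssim d_F+d_{\rm op}\sqrt\ell+\int_0^{d_{\rm op}}\sqrt{\log\mathcal N(u)}\,du.$$

## 3. The problem formulation

### 3.1. The observation model

We observe (1) and know $r$ and $\tau$. Fix $\kappa\ge2$.

**Assumption 1** (Signal). $L=P*\Theta*Q^\top/\sqrt R$, where $r\le n$, and $P\in\mathbb R^{d_1\times r\times m}$ and $Q\in\mathbb R^{n\times r\times m}$ have independent $\mathcal N(0,1)$ entries. The core $\Theta$ is deterministic and unknown. The singular values of $[\Theta]$ lie in $[1/\kappa,\kappa]$, and $\|\Theta\|_{\rm F}^2=r$.

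The last condition gives the entries of $L$ unit variance. Write $L=U\diamond V$, with $U=P$ and $V=Q*\Theta^\top$.

**Assumption 2** (Corruption). $S=(1-\chi)\circ\zeta$, and $\chi,\zeta,E,P,Q$ are independent. The binary tensor $\chi$ has i.i.d. tubes whose law is invariant under cyclic shifts, and $\mathbb P(\chi_{iJ}=0)=\rho$. Each of $\zeta$ and $E$ has i.i.d. symmetric entries, and $|E_{iJ}|\le\sigma$.

**Assumption 3** (Parameters). We have $\tau\le1/K$ and $\sigma\le\tau/(K\ell^4)$, and one of two settings holds.

- *Setting 1 (arbitrary outlier law).* $\rho\le1/(K\ell^4)$, $\ R\ge K\ell^2$ and $\tau n\ge K(r\ell+\ell^5)$.
- *Setting 2 (dense outliers).* $\rho\le1-1/\kappa$, $\ \mathbb P(|\zeta_{iJ}|\le u)\le\kappa u$ for all $u>0$, $\ R\ge K\ell^{14}$ and $\tau n\ge K(r+\ell)\ell^{13}$.

**Remark 1.** Assumption 2 covers element-wise outliers, tube-wise outliers and bursts within a tube. Setting 2 includes the $\pm1$ and Gaussian outliers simulated in [1]. The laws of $\chi$, $\zeta$ and $E$ need not be known. A threshold above $1/K$ can be lowered by clipping the data again.

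### 3.2. The proposed estimator

Cover the horizontal slices by $\lceil d_1/n\rceil$ groups of $n$, and treat each group separately. This at most doubles the mean squared error. So, except in Theorems 1–3, we take $d_1=n$ and leave $\ell$ unchanged.

Let $\Omega=\{|Y|<\tau\}$ be the set of unsaturated entries, with rows $\Omega_i=\{J:(i,J)\in\Omega\}$. For a set of entries $\Xi$, put
$$\|X\|_\Xi^2=\frac1{\tau nM}\sum_{(i,J)\in\Xi}X_{iJ}^2.$$

**Initial point.** Let $X_0=\mathcal U*\Lambda*\mathcal W^\top$ be the rank-$r$ truncated t-SVD of $F=\mathrm{sign}(Y)/\hat\lambda$. Here $\hat\lambda>0$ is chosen so that $\|X_0\|_{\rm av}=1$. Put
$$U_0=\sqrt M\,\mathcal U,\qquad V_0=\sqrt{R/M}\,\mathcal W*\Lambda^\top,$$
so that $X_0=U_0\diamond V_0$. In Setting 1 let $\Omega'=\Omega$. In Setting 2 let $\Omega'=\Omega\cap\{|X_0-Y|\le\delta\}$, where $\delta=K^{-1/3}\ell^{-4}$.

**Equations.** Let $\mathcal MX\in\mathbb R^{2n}$ list the means of $F\circ X$ over all slices. The unknown is $w=(U',V',x,y)$, with $x,y\in\mathbb R^n$. Up to noise and outliers, we seek a zero of
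$$\Phi(w)=\Big((U'\diamond V'-Y\circ xy^\top)_{\Omega'},\ \ \mathcal M(U'\diamond V')-\mathbf 1\Big).\tag{2}$$
The estimate of $L$ is the entrywise quotient $(U'\diamond V')/(xy^\top)$. The first block of (2) is measured in $\|\cdot\|_{\Omega'}$, and the second in $\|\cdot\|_{\rm av}$. An increment $h=(A,B,\alpha,\beta)$ of $w$ has the Hilbert norm
$$\|h\|^2=\|A\|_{\rm av}^2+\|B\|_{\rm av}^2+\tau^2\|\alpha\|_{\rm av}^2+\tau^2\|\beta\|_{\rm av}^2.$$

**Search region.** For a right factor $B$, define
$$\|B\|_\sharp=\max\Big\{\frac{\|[B]\|}{\sqrt M},\ \max_i\frac{\|[B]_{\Omega_i}\|}{\sqrt{\tau M}}\Big\},$$
where the subscript selects rows. For a left factor, use the transpose of $\Omega$. Summing over slices gives
$$\|A\diamond B\|_{\rm av}\vee\|A\diamond B\|_\Omega\le\min\big\{\|A\|_{\rm av}\|B\|_\sharp,\ \|A\|_\sharp\|B\|_{\rm av}\big\}.\tag{3}$$
For a small constant $\eta$, let $\mathbb B$ be the convex set of $w$ satisfying
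$$\|U'-U_0\|_\sharp,\ \|V'-V_0\|_\sharp,\ \|x-\mathbf 1\|_\infty,\ \|y-\mathbf 1\|_\infty\le\eta,$$
$$U_0^\top*(U'-U_0)=0,\qquad \textstyle\sum_ix_i=n.$$

## 4. Statistical performance: A near-optimal saturation threshold

### 4.1. Upper bound on the estimation error

Three lemmas support the main theorem. Each holds w.h.p. under Assumptions 1–3. Let
$$\Omega_0=\{\chi=1,\ |L|<\tau\},\qquad \mathbb D=\{L\circ(\alpha\oplus\beta):\alpha,\beta\in\mathbb R^n\}.$$
Distances to $\mathbb D$ are measured in $\|\cdot\|_{\rm av}$.

**Lemma 1.** *For all $Z=A\diamond V+U\diamond B$ and all $\alpha,\beta$ with $\sum\alpha_i=0$,*
$$\|Z-L\circ(\alpha\oplus\beta)\|_{\Omega_0}\ge c\big(\mathrm{dist}(Z,\mathbb D)+\tau\|\alpha\|_{\rm av}+\tau\|\beta\|_{\rm av}\big)-o(1)\|Z\|_{\rm av}.$$

**Lemma 2.**

(I). *There is a tensor $G$, with all singular values of $[G]$ of order one, such that $U^\circ=U*G$ and $V^\circ=V*G^{-\top}$ satisfy $\|U_0-U^\circ\|_\sharp+\|V_0-V^\circ\|_\sharp=o(1)$.*

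(II). *The symmetric difference $\Omega'\triangle\Omega_0$ has at most $k_0=o(1)\tau M/\ell^4$ entries in every slice.*

**Lemma 3.**

(I). *Every tensor $Z$ satisfies $\|Z\|_{\rm av}\lesssim\mathrm{dist}(Z,\mathbb D)+\|\mathcal MZ\|_{\rm av}$.*

(II). *There are vectors $x^*,y^*$, with all entries $1+o(1)$ and $\sum x_i^*=n$, such that $\mathcal M(L\circ x^*y^{*\top})=\mathbf 1$.*

**Theorem 1.** *There is $K=K(\kappa)$ such that the following holds under Assumptions 1–3, with probability at least $1-C/N$. For every $T$, the output of Algorithm 1 after $T$ iterations satisfies*
$$\frac{\|\hat L_T-L\|_{\rm F}}{\sqrt{d_1d_2d_3}}\le C\,\frac{e^{-cT}+\sigma}{\tau}.$$
*In particular, $\hat L_T\to L$ when $\sigma=0$.*

**Remark 2** (Number of readable entries). At the smallest $\tau$ of Setting 1, about $(r+\ell^4)\ell\,d_1d_3$ entries are unsaturated. For $r\ge\ell^4$, this exceeds the number of degrees of freedom by a single logarithmic factor. The rank may be as large as $cd_2/\ell$, and the tube length affects the threshold only through $\ell$. The outliers may far outnumber the unsaturated entries. Without saturation, correction of dense random-sign errors in matrices is due to [9].

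**Remark 3** (Difference from tensor completion). Completion proofs use the fact that a random sample nearly preserves the norm of every tangent direction. Here the tangent subspace $\mathbb D$ is shrunk by a factor of order $\tau$, because $|L|<\tau$ on $\Omega_0$. Lemma 1 shows that $\mathbb D$ is the only defect. The variables $x,y$ in (2) represent this subspace at its own scale.

### 4.2. Lower bounds

**Theorem 2.** *Under Assumptions 1 and 2 with $R\ge2$, every measurable estimator satisfies*
$$\mathbb P(\hat L=L)\le C\tau d_2/r.$$
*This remains true if the estimator is also given $V$, $S$ and $E$.*

**Theorem 3.** *Let Assumption 1 hold with $d_2\ge\ell$. Suppose that $(\hat L,\hat S)$ minimizes $f(X,S')+\mu\|X\|_\star$, where $\mu>0$, $f\ge0$ and $f(Y,0)=0$. Then w.h.p.*
$$\|\hat L-L\|_{\rm av}^2\ge\|L\|_{\rm av}^2-C\tau\sqrt{d_2/r}.$$

**Remark 4** (Failure of TNN). The function $f$ may take the value $+\infty$. Theorem 3 therefore covers the estimator of [1] with any $l_\infty$ radius at least $\tau$. It also covers the TNN versions of the constrained and squared-hinge trace-norm programs of [5]. When $\tau\ll\sqrt{r/d_2}$, their error is essentially at least that of the zero tensor. This agrees with experiments on truncated matrices, where convex methods did worse than nonconvex ones [19].

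## 5. Optimization algorithm

Let $\mathcal J$ be the derivative of $\Phi$ at $w_0=(U_0,V_0,\mathbf 1,\mathbf 1)$. With $Z_0=A\diamond V_0+U_0\diamond B$,
$$\mathcal Jh=\big((Z_0-Y\circ(\alpha\oplus\beta))_{\Omega'},\ \mathcal MZ_0\big).$$
Adjoints and projections refer to the norms of Section 3.2. Put $k=\lfloor\eta^2\tau M/\ell^4\rfloor$.

**Algorithm 1.** Solve (2) by trimmed, projected descent.

1. Compute $w_0$, $\Omega'$ and $\mathbb B$.
2. For $t=0,\dots,T-1$:
   - Evaluate $\Phi(w_t)$. In its first block, set to zero each entry whose magnitude is among the $k$ largest in both of its slices, breaking ties arbitrarily. Call the result $\tilde\Phi(w_t)$.
   - Set $w_{t+1}=\mathrm{Proj}_{\mathbb B}\big(w_t-\gamma\mathcal J^*\tilde\Phi(w_t)\big)$.
3. Return $\hat L_T=(U'\diamond V')/(xy^\top)$, where $w_T=(U',V',x,y)$.

*Computational complexity.* The initialization is one truncated t-SVD. An iteration uses a constant number of t-products, a sort in each slice and one projection. The projection is a semidefinite program of polynomial size. Solving it inexactly only adds the tolerance to (4) below. In the noiseless case, accuracy $\epsilon$ therefore takes time polynomial in $N$ and $\log(1/\epsilon)$.

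**Theorem 4** (Convergence). *There are constants $\eta,\gamma,K$, depending only on $\kappa$, for which the following holds w.h.p. under Assumptions 1–3. Some $w^*=(U^*,V^*,x^*,y^*)\in\mathbb B$ satisfies $U^*\diamond V^*=L\circ x^*y^{*\top}$ and*
$$\|w_{t+1}-w^*\|\le(1-c)\|w_t-w^*\|+C\sigma\qquad\text{for all }t.\tag{4}$$

## 6. Conclusion

For Gaussian factors with a well-conditioned core and $rd_3$ at least polylogarithmic, the saturation threshold for exact RTD is $r/d_2$ up to logarithmic factors. It is attained in polynomial time in the presence of random symmetric outliers, whereas the usual TNN estimators need at least its square root. The constants and logarithmic powers have not been optimized, and no experiments are reported. The bound $\sigma/\tau$ is a stability estimate and is not claimed to be minimax optimal. The optimal noise rate and the case of non-Gaussian factors are left open.

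## Appendix. Proofs

Put $\xi=S+E$, $\Sigma=[\Theta][\Theta]^\top$ and
$$\theta=\sqrt{\ell/R},\qquad \varepsilon=\sqrt{\frac{(r+\ell)\ell}{\tau n}}+\frac{\ell}{\sqrt R}.$$
Then $v_J\sim\mathcal N(0,\Sigma)$, $\operatorname{tr}\Sigma=R$ and $\theta\le\varepsilon=o(1)$. In Setting 2, $\varepsilon\lesssim K^{-1/2}\ell^{-6}$.

The assumptions are invariant under transposition. We prove statements for horizontal slices and also use their lateral versions.

### A.1. The factors

**Lemma 4.** *W.h.p. the following hold for $V$, and likewise for $U$.*

(a) *All singular values of $[V]$ are of order $\sqrt M$. Moreover $[U]^\top[U]=M(I+O(\varepsilon))$.*

(b) *The numbers $|v_j|^2/R$ and $u_i^\top\Sigma u_i/R$ are $1+O(\theta)$. For $j\ne j'$, $|\langle v_J,v_{J'}\rangle|\lesssim\theta R$.*

(c) *$\|\sum_tv_{(j,t)}v_{(j,t)}^\top\|\lesssim(r+\ell)m$ for every $j$.*

(d) *$\|[V]_{\mathcal I}\|^2\lesssim R+|\mathcal I|\ell^4$ for every set of rows $\mathcal I$.*

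*Proof.* Each Fourier slice of $Q$ is $\sqrt m$ times a real or complex standard Gaussian matrix. The usual singular value and chi-square bounds give (a) and (c). Part (b) follows from the Hanson–Wright inequality and a Gaussian tail bound.

For (d) we use a covering argument as in [17]. Fix $s$. For an $s$-sparse unit vector $z\in\mathbb R^M$, let $\mathbf A_z$ be the linear map $Q\mapsto\sum_Jz_Jq_J$. Its Frobenius norm is $\sqrt R$, and its operator norm is at most $\|z\|_1\le\sqrt s$.

Approximate $z$ by an unbiased average of $p$ independent vectors from $\{0,\pm\sqrt s\,\mathbf e_J\}$. By the matrix Khintchine inequality, the expected operator-norm error is $O(\sqrt{s\ell/p})$. Hence $\log\mathcal N(u)\lesssim s\ell^2/u^2$. For $u\le1$, a volume bound on each support gives $\log\mathcal N(u)\lesssim s(\ell+\log(1/u))$.

The entropy integral is therefore $O(\sqrt s\,\ell^2)$. Apply Fact 3, take a union over $s$, and multiply by $[\Theta]$. ∎

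By (a) and (b), every slice of $L$ has root mean square $O(1)$, and $\|L\|_{\rm av}=1+O(\varepsilon)$. With $\nu_J=v_J/|v_J|$ and $c_{JJ'}=\langle\nu_J,\nu_{J'}\rangle$, they also give
$$\sum_{J'}\langle e,\nu_{J'}\rangle^2\lesssim\frac MR|e|^2\quad(e\in\mathbb R^R),\qquad |c_{JJ'}|\lesssim\theta\quad(j\ne j').\tag{5}$$

### A.2. Proof of Lemma 1

We first treat one slice at a time. We then show that perturbations of the two factors hardly interact.

**Lemma 5.** *W.h.p., for every $i$, the set $\mathcal I=(\Omega\cup\Omega_0)_i$ satisfies $|\mathcal I|\lesssim\tau M$ and $\|[V]_{\mathcal I}\|^2\lesssim\tau M$. Moreover, for all $a\perp u_i$ and $\alpha\in\mathbb R$,*
$$\sum_{J\in(\Omega_0)_i}\Big(\frac{\langle a,v_J\rangle}{\sqrt R}-\alpha L_{iJ}\Big)^2\gtrsim\tau M\Big(\frac{|a|^2}R+\tau^2\alpha^2\Big).\tag{6}$$

*Proof.* Condition on $P$. For any $a$, write $\langle a,v_J\rangle/\sqrt R=c_aL_{iJ}+g$, where $g$ is Gaussian and independent of $L_{iJ}$. Then $c_a^2+\operatorname{Var}g\lesssim|a|^2/R$. If $a\perp u_i$, then also $\operatorname{Var}g\gtrsim|a|^2/R$.

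Each $J$ thus contributes to the left side of (6) an expectation of order
$$\tau\big(\operatorname{Var}g+\tau^2(\alpha-c_a)^2\big)\asymp\tau\big(|a|^2/R+\tau^2\alpha^2\big).$$

For the upper bounds, also fix $\xi$. The event $J\in\mathcal I$ confines $L_{iJ}$ to a set of length at most $4\tau$. Therefore $\mathbb E[(1+L_{iJ}^2)\mathbf 1_{J\in\mathcal I}]\lesssim\tau$, which gives both upper bounds in expectation.

Different tubes are independent. By Lemma 4(c), each contributes a quadratic form of norm $O((r+\ell)m)$ in the variable $(a/\sqrt R,\tau\alpha)$, and at most $m$ to $|\mathcal I|$. Fact 1 bounds all deviations by $O(\varepsilon\tau M)$. ∎

In particular, $\|U\|_\sharp+\|V\|_\sharp\lesssim1$.

**Lemma 6.** *Fix $\varphi:\mathbb R\to[-1,1]$ vanishing outside $(-\tau,\tau)$. Put*
$$\omega_j=\mathbb E[\chi_{iJ}\varphi(L_{iJ})\mid Q],\qquad W_{iJ}=\chi_{iJ}\varphi(L_{iJ})-\omega_j.$$
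*W.h.p., $|\langle W\circ X_1,X_2\rangle|\le o(1)\tau nM$ for all*
$$X_1\in\{A\diamond V,\ \alpha\oplus0\},\qquad X_2\in\{U\diamond B,\ 0\oplus\beta\}$$
*such that $A,B,\alpha,\beta$ have root mean square at most one and $b_j\perp v_j$ for every $j$.*

*Proof.* Condition on $Q$. According to the form of $X_1$, let $f_J=v_J$ or $f_J=1$. According to the form of $X_2$, let $e_J=b_J/\sqrt R$ or $e_J=\beta_j$. In both cases $\sum_J|e_J|^2\le M$. Put
$$g_{iJ}=(X_2)_{iJ},\qquad \mathcal K_i=\sum_JW_{iJ}g_{iJ}f_J.$$
By Cauchy–Schwarz, it suffices to prove that, uniformly in $X_2$,
$$\sum_i|\mathcal K_i|^2\le o(1)\,n\tau^2M^2.\tag{7}$$

The $\mathcal K_i$ are i.i.d. linear maps of $B$ or $\beta$. Since $|\omega_j|\lesssim\tau$, Lemmas 5 and 4(a),(c) give
$$|\mathcal K_i|^2\le\Big\|\sum_JW_{iJ}^2f_Jf_J^\top\Big\|\sum_Jg_{iJ}^2\lesssim\tau M\cdot(r+\ell)M.$$
Multiplied by $\ell$, this is $O(\varepsilon^2n\tau^2M^2)$. By Fact 1, (7) follows once we show $\mathbb E|\mathcal K_i|^2\le o(1)\tau^2M^2$. Expand this expectation over pairs $J,J'$.

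*Pairs in the same tube.* Since $b_J\perp v_J$, the variable $g_{iJ}$ is independent of $W_{iJ}$. By Lemma 4(c), these pairs together contribute at most
$$C(r+\ell)m\sum_J\mathbb EW_{iJ}^2g_{iJ}^2\lesssim(r+\ell)m\tau M=o(1)\tau^2M^2.$$

*Pairs with $j\ne j'$.* Let $\Gamma(c)$ be the value that $\mathbb EW_{iJ}W_{iJ'}$ would have if $L_{iJ}$ and $L_{iJ'}$ had correlation $c$. Then $\Gamma(0)=0$.

Let $p_c$ be the standard bivariate normal density. For $|z|,|z'|\le2\tau$ and $|c|\le1/2$, direct differentiation gives $|\partial_cp_c(z,z')|\lesssim|c|+\tau^2$. Integrating over this square shows that, for $|c|\lesssim\theta$,
$$|\Gamma'(c)|\le o(1)\tau^2,\qquad|\Gamma(c)|\le o(1)\tau^2|c|.$$

Two Gaussian integrations by parts, using $e_J\perp\nu_J$, give
$$\mathbb E[W_{iJ}W_{iJ'}g_{iJ}g_{iJ'}]=\Gamma(c_{JJ'})\langle e_J,e_{J'}\rangle+\Gamma'(c_{JJ'})\langle e_J,\nu_{J'}\rangle\langle\nu_J,e_{J'}\rangle.$$
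This holds first for smooth $\varphi$, and then in general by approximation. The second term is absent when $X_2=0\oplus\beta$.

The weight $|\langle f_J,f_{J'}\rangle|$ is $O(R|c_{JJ'}|)$ or $1$. Apply $2|ab|\le a^2+b^2$ and (5) to each term. The sum over these pairs is then at most $o(1)\tau^2M\sum_J|e_J|^2\le o(1)\tau^2M^2$. ∎

*Proof of Lemma 1.* Move the component of $A$ in the range of $U$ into $B$. We may thus assume $U^\top*A=0$. Then $A\diamond V$ is orthogonal to every $U\diamond B'$, and $\|A\|_{\rm av}+\|B\|_{\rm av}\lesssim\|Z\|_{\rm av}$.

Obtain $A^\perp$ and $B^\perp$ by projecting each $a_i$ onto $u_i^\perp$ and each $b_j$ onto $v_j^\perp$. The removed parts of $A\diamond V$ and $U\diamond B$ lie in $\mathbb D$, so
$$\mathrm{dist}(Z,\mathbb D)\lesssim\|A^\perp\|_{\rm av}+\|B^\perp\|_{\rm av}.$$
Since $|L|<\tau$ on $\Omega_0$, the removed parts have $\|\cdot\|_{\Omega_0}$ norm $O(\tau)\|Z\|_{\rm av}$. Up to this error, the tensor in the lemma is $X_{\rm h}+X_{\rm l}$, where
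$$X_{\rm h}=A\diamond V-L\circ(\alpha\oplus0),\qquad X_{\rm l}=U\diamond B^\perp-L\circ(0\oplus\beta).$$
Summing (6) over slices gives
$$\|X_{\rm h}\|_{\Omega_0}\ge c\big(\|A^\perp\|_{\rm av}+\tau\|\alpha\|_{\rm av}\big)-C\tau\|Z\|_{\rm av},$$
$$\|X_{\rm l}\|_{\Omega_0}\ge c\big(\|B^\perp\|_{\rm av}+\tau\|\beta\|_{\rm av}\big).$$

The inner product of $X_{\rm h}$ and $X_{\rm l}$ over $\Omega_0$ consists of four sums $\sum\chi\varphi(L)X_1X_2$. Here $X_1\in\{A\diamond V,\tau\alpha\oplus0\}$, $X_2\in\{U\diamond B^\perp,0\oplus\tau\beta\}$, and $\varphi(x)=(x/\tau)^p\mathbf 1_{|x|<\tau}$ with $p\in\{0,1,2\}$. Each sum vanishes if $\chi\varphi(L)$ is replaced by $\omega_j$:

- For $p=0$ it becomes $\langle A\diamond V,\,U\diamond\mathrm{diag}(\omega)B^\perp\rangle=0$.
- For $p=1$, $\omega_j=0$ by oddness.
- For $p=2$ it contains the factor $\sum\alpha_i=0$.

By Lemma 6, the inner product divided by $\tau nM$ is therefore at most $o(1)(\|Z\|_{\rm av}+\tau\|\alpha\|_{\rm av}+\tau\|\beta\|_{\rm av})^2$ in absolute value. Expanding $\|X_{\rm h}+X_{\rm l}\|_{\Omega_0}^2$ and using $\tau=o(1)$ finishes the proof. ∎

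### A.3. Proof of Lemma 2

Let $\phi$ be the standard normal density. If $z\sim\mathcal N(0,s^2)$, the regression coefficient of $\mathrm{sign}(z+\xi_{iJ})$ on $z$ is
$$\lambda(s)=2\,\mathbb E\,\phi(\xi_{iJ}/s)/s.$$
This function is uniformly Lipschitz near $1$, and $\lambda:=\lambda(1)\asymp1$. Put $\bar F=\mathrm{sign}(Y)/\lambda$, $\ \psi=1+\ell/r$ and $\mu=M^2/R$.

**Step 1: Tails.** Condition on $\chi$ and on either factor. By Lemma 4(c), a tube of $L$ is Gaussian with covariance $O(\psi)$. Apply Fact 2 with $p=C\psi$ to $f_t(x)=\mathbb E_\xi\exp(z_t\,\mathrm{sign}(x+\xi_t))$. Jensen's inequality and the symmetry of each sign give
$$\mathbb E\exp\sum_tz_t\,\mathrm{sign}\,Y(i,j,t)\le\exp(p|z|^2/2).$$

Given $P$, the tubes of a row are independent. So the whole row $\bar F_i$ is sub-Gaussian with variance proxy $O(\psi)$. At each frequency, its Fourier transform has squared norm $O(\psi m(n+\ell))$ w.h.p. The matrix $[\bar F_i]$ of its $m$ shifts therefore satisfies
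$$\|[\bar F_i]\|^2\lesssim\psi M.\tag{8}$$
The same bound holds for $L_i$, by Lemma 4(a),(c).

**Step 2: Covariance.** Condition on $Q$, so that the rows are i.i.d. with a shift-invariant law. Write $\bar F=L\mathbf D+H$. Here $\mathbf D=I+O(\theta)$ is diagonal, with entries $\lambda(|v_j|/\sqrt R)/\lambda$.

The entry $H_{iJ}$ depends on $u_i$ only through $L_{iJ}$, and is uncorrelated with $L_{iJ}$. It is therefore uncorrelated with $u_i$. Hence
$$\mathbb E\,\bar F_i^\top\bar F_i=\mathbf D[V][V]^\top\mathbf D/R+\boldsymbol\Gamma_0+\boldsymbol\Gamma_1,$$
where $\boldsymbol\Gamma_0$ holds the covariances of $H_i$ within tubes and $\boldsymbol\Gamma_1$ those between tubes.

Step 1 gives $\|\boldsymbol\Gamma_0\|\lesssim\psi$. After averaging over $\xi$, the entry $H_{iJ}$ is an odd function of $L_{iJ}$ with no linear Hermite term. Mehler's formula then gives $|(\boldsymbol\Gamma_1)_{JJ'}|\lesssim|c_{JJ'}|^3$. By (5), $\|\boldsymbol\Gamma_1\|\lesssim\theta M/R$, and each row of $\boldsymbol\Gamma_1$ has Euclidean norm $O(\theta^2\sqrt{M/R})$.

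Apply Fact 1 to $\sum_i[\bar F_i]^\top[\bar F_i]$, using (8), and absorb $M\boldsymbol\Gamma_0$ into the error. This gives
$$[\bar F]^\top[\bar F]=\frac MR\mathbf D[V][V]^\top\mathbf D+M\boldsymbol\Gamma_1+\boldsymbol\Delta,\qquad\|\boldsymbol\Delta\|\lesssim\varepsilon\sqrt\tau\,\mu.\tag{9}$$
The same argument for $H$ gives $\|[H]\|^2\lesssim\theta\mu+\psi M\ell=o(1)\mu$. Thus $\|\bar F-L\|_{\rm sp}=o(1)\sqrt\mu$. At each frequency, $\bar F$ consequently has $r$ singular values of order $\sqrt\mu$, and the rest are $o(1)\sqrt\mu$.

**Step 3: Singular vectors.** Let $\mathbf W=[\mathcal W]$. Then $\mathbf W=[\bar F]^\top[\bar F]\mathbf W\mathbf B$ for a block circulant $\mathbf B$ with $\|\mathbf B\|\lesssim1/\mu$. Substituting (9) gives
$$\mathbf W=[V]\mathbf G+\mathbf E,\qquad\mathbf E=(\mathbf D-I)[V]\mathbf G+M\boldsymbol\Gamma_1\mathbf W\mathbf B+\boldsymbol\Delta\mathbf W\mathbf B,$$
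where $\mathbf G$ is block circulant and $\|\mathbf G\|\lesssim M^{-1/2}$. In particular, $\|\mathbf E\|\lesssim\varepsilon$.

On the rows $\Omega_i$, the first and third terms of $\mathbf E$ have norm $O(\varepsilon\sqrt\tau)$. The second has $O(\tau M)$ such rows, each of norm $O(\theta^2\sqrt{R/M})$. Since $\theta^2\sqrt R\le\varepsilon$, we obtain $\|\mathbf E_{\Omega_i}\|\lesssim\varepsilon\sqrt\tau$.

Hence $\sqrt M\mathcal W$ is within $O(\varepsilon)$ of some $V*G'$ in $\|\cdot\|_\sharp$. By transposition, $U_0$ is within $O(\varepsilon)$ of some $U*G$. Orthonormality and Lemma 4(a) show that $[G]$ and $[G']$ have singular values of order one. The projectors $\Pi_W$ and $\Pi_V$ onto the ranges of $\mathbf W$ and $[V]$ satisfy
$$\|\Pi_W-\Pi_V\|\lesssim\varepsilon,\qquad\|(\Pi_W-\Pi_V)_{\Omega_i}\|\lesssim\varepsilon\sqrt\tau,\qquad\|(\Pi_V)_{\Omega_i}\|\lesssim\sqrt\tau.\tag{10}$$

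**Step 4: Accuracy in each slice.** Given $P$, the vector $(\bar F-L)_i[V]$ is a sum over $n$ independent tubes. By Gaussian regression and Lemma 4(b), its mean has norm $O(\theta M)$.

By Lemma 4(c) and $\|L\|_{l_\infty}\lesssim\sqrt\ell$, each summand has norm $O(m\sqrt{(r+\ell)\ell})$ w.h.p. Its second moment is $O((r+\ell)m^2)$. Fact 1 gives $|(\bar F-L)_i[V]|\lesssim\varepsilon M$, and so $|(\bar F-L)_i\Pi_V|\lesssim\varepsilon\sqrt M$.

The truncation $\bar X=\bar F\Pi_W$ satisfies
$$(\bar X-L)_i=(\bar F-L)_i\Pi_V+\bar F_i(\Pi_W-\Pi_V).$$
By (10), this row has norm $O(\varepsilon\sqrt M)$, and its restriction to $\Omega_i$ has norm $O(\varepsilon\sqrt{\tau M})$. The first bound gives $\hat\lambda/\lambda=\|\bar X\|_{\rm av}=1+O(\varepsilon)$. The second, with Lemma 5, then gives
$$\sum_{J\in\Omega_i}(X_0-L)_{iJ}^2\lesssim\varepsilon^2\tau M.\tag{11}$$

**Step 5: Part (I).** By Steps 2–4, $V_0$ is within $O(\varepsilon)$ of some $V*G''$ in $\|\cdot\|_\sharp$, where $\|G''\|_{\rm sp}\lesssim1$. Also $\|U_0\diamond V_0-L\|_{\rm sp}=o(1)\sqrt\mu$. Lemma 4(a) now forces $G*G''^\top=I+o(1)$ in spectral norm. Since $\|V\|_\sharp\lesssim1$, replacing $G''$ by $G^{-\top}$ costs $o(1)$.

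**Step 6: Part (II).** In Setting 2 we have $\sigma\le\delta/2$. So each entry of $\Omega'\triangle\Omega_0$ is of one of three kinds:

- It satisfies $\big||L_{iJ}|-\tau\big|\le\sigma$.
- It is an outlier in $\Omega$, with $|\zeta_{iJ}|\le2\delta$ in Setting 2.
- In Setting 2, it lies in $\Omega$ and satisfies $|X_0-L|_{iJ}>\delta/2$.

Given $P$, the first kind has probability $O(\sigma)$. The second has probability $O(\rho\tau)$ in Setting 1 and $O(\delta\tau)$ in Setting 2. All of these are $o(1)\tau/\ell^4$. By Fact 1 over tubes, a slice contains at most $o(1)\tau M/\ell^4+Cm\ell$ such entries. By (11), it contains $O(\varepsilon^2\tau M/\delta^2)$ entries of the third kind. Assumption 3 makes both counts $o(1)\tau M/\ell^4$. ∎

### A.4. Proof of Lemma 3

Let $\mathbf T_{ij}=1+\mathbf N_{ij}$ be the mean of $F\circ L$ over tube $(i,j)$. We claim that:

- the row and column means of $\mathbf N$ are $o(1)$;
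- its rows and columns have root mean square $O(1)$;
- $\|\mathbf N\|=o(1)n$.

It suffices to check this with $\bar F$ in place of $F$. Given $Q$, the rows of $\mathbf N$ are independent. Their entries have mean $O(\theta)$ and sub-Gaussian norm $O(1)$. By Mehler's formula and (5), distinct entries of a row have covariance $O(\theta)$.

Bernstein's inequality gives the claims about columns. It also shows that the off-diagonal entries of $\mathbf N^\top\mathbf N/n$ are $o(1)$. Gershgorin's theorem then bounds $\|\mathbf N\|$. The claims about rows follow by transposition.

(I). Write an element of $\mathbb D$ as $L\circ(\alpha\oplus\beta)$ with $\sum\alpha_i=0$. Its image under $\mathcal M$ is $(\alpha+\bar\beta\mathbf 1,\beta)$, where $\bar\beta$ is the mean of $\beta$, up to an error $o(1)(\|\alpha\|_{\rm av}+\|\beta\|_{\rm av})$. Its own norm is $O(\|\alpha\|_{\rm av}+\|\beta\|_{\rm av})$. So $\mathcal M$ is bounded below on $\mathbb D$. Since $\|\mathcal MZ\|_{\rm av}\lesssim\|Z\|_{\rm av}$ for every $Z$, the claim follows.

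(II). Let $\iota=o(1)$ bound $\|\mathbf N\|/n$ and all the means above. Let $\mathbb Y$ be the set of vectors $y$ with mean one and $\|y-\mathbf 1\|_{\rm av}\le10\iota$. For $y\in\mathbb Y$, the vector
$$\mathbf Ty/n-\mathbf 1=\mathbf N\mathbf 1/n+\mathbf N(y-\mathbf 1)/n$$
has root mean square at most $2\iota$, and all its entries are $O(\iota)$.

Take the entrywise reciprocal of $\mathbf Ty/n$ and rescale it to mean one. This defines a continuous map $\mathbb Y\to\mathbb Y$ whose values have entries $1+O(\iota)$. The same holds for $\mathbf T^\top$.

Brouwer's theorem, applied to the composition of these two maps, gives $x,y\in\mathbb Y$ for which $x_i(\mathbf Ty)_i/n$ and $y_j(\mathbf T^\top x)_j/n$ are both constant. Summation shows that the two constants agree, and they equal $1+o(1)$. Divide $y$ by this constant. ∎

### A.5. Proofs of Theorems 4 and 1

We work on the events of Lemmas 1–5. The argument is then deterministic.

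**The target.** Put $U^\dagger=\mathrm{diag}(x^*)U^\circ$ and $V^\dagger=\mathrm{diag}(y^*)V^\circ$. These are within $o(1)$ of $U_0$ and $V_0$ in $\|\cdot\|_\sharp$. Since $U_0^\top*U_0=MI$, the tensor $G^*=(U_0^\top*U^\dagger/M)^{-1}$ equals $I+o(1)$.

Set $U^*=U^\dagger*G^*$ and $V^*=V^\dagger*(G^*)^{-\top}$. Then $w^*\in\mathbb B$ for large $K$, and
$$\Phi(w^*)=\big(-(\xi\circ x^*y^{*\top})_{\Omega'},\ 0\big).$$

**Linearization.** Let $w\in\mathbb B$ and $h=w-w^*=(A,B,\alpha,\beta)$. Then
$$U'\diamond V'-U^*\diamond V^*=A\diamond V'+U^*\diamond B,\qquad xy^\top-x^*y^{*\top}=\alpha y^\top+x^*\beta^\top.$$
Recall that $|Y|\le\tau$ and that each slice of $\Omega$ has $O(\tau M)$ entries. With (3), this gives
$$\|\mathcal J\|\le C,\qquad\|\Phi(w)-\Phi(w^*)-\mathcal Jh\|\le C\eta\|h\|.\tag{12}$$

**Sparse sets.** For any $h$, put $Z=A\diamond V^\circ+U^\circ\diamond B$. By (3) and Lemma 2(I), $Z-Z_0$ has norm $o(1)\|h\|$ in both $\|\cdot\|_{\rm av}$ and $\|\cdot\|_\Omega$. If $\Xi$ has at most $s$ entries in every slice, then Lemma 4(d) gives
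$$\|Z\|_\Xi^2+\tau^2\|\alpha\oplus\beta\|_\Xi^2\lesssim\frac{R+s\ell^4}{\tau M}\|h\|^2.\tag{13}$$
Note that $R/(\tau M)=o(1)$.

**Conditioning.** Let $\mathbb H$ be the space of $h$ with $U_0^\top*A=0$ and $\sum\alpha_i=0$. To bound $\|\mathcal Jh\|$ from below, first restrict its first block to $\Omega'\cap\Omega_0$. Then make three changes, each costing $o(1)\|h\|$:

- Replace $Z_0$ by $Z$.
- Replace $Y$ by $L$. On this set they differ by at most $\sigma=o(1)\tau$.
- Add the entries of $\Omega_0\setminus\Omega'$, using (13) and Lemma 2(II).

Lemmas 1 and 3(I) now give, for $h\in\mathbb H$,
$$\|\mathcal Jh\|\ge c\big(\|Z\|_{\rm av}+\tau\|\alpha\|_{\rm av}+\tau\|\beta\|_{\rm av}\big)-o(1)\|h\|.$$

Let $\Pi_U$ project onto the range of $U$. Since $U_0^\top*A=0$, we have $\|\Pi_UA\|_{\rm av}=o(1)\|A\|_{\rm av}$. The identity $(I-\Pi_U)Z=((I-\Pi_U)A)\diamond V^\circ$ yields $\|A\|_{\rm av}\lesssim\|Z\|_{\rm av}$. It follows that $\|B\|_{\rm av}\lesssim\|Z\|_{\rm av}$ as well. Thus
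$$\|\mathcal Jh\|\ge c_0\|h\|\qquad(h\in\mathbb H),\tag{14}$$
with $c_0$ independent of $\eta$.

**Trimming.** Return to $h=w-w^*$. Let $\varrho$ and $\mathcal J_1h$ be the first blocks of $\Phi(w)$ and $\mathcal Jh$. Let $\Xi$ be the trimmed set, and let $\mathcal O=\Omega'\cap\{\chi=0\}$. In each slice these sets have at most $k$ and $k_0$ entries respectively. For fixed $\eta$, $k_0/k\to0$ as $K\to\infty$.

By (12) and (13), for large $K$,
$$\|\varrho-\mathcal J_1h\|_{\Omega'\setminus\mathcal O}\lesssim\eta\|h\|+\sigma,\qquad\|\mathcal J_1h\|_{\Xi\cup\mathcal O}\lesssim\eta\|h\|.$$

Consider an entry of $\mathcal O\setminus\Xi$. In one of its two slices, at least $k-k_0\ge k/2$ entries outside $\mathcal O$ have residuals at least as large. Its squared residual is thus at most $2/k$ times the energy of that slice outside $\mathcal O$. Summing gives
$$\|\varrho\|_{\mathcal O\setminus\Xi}^2\le\frac{4k_0}k\|\varrho\|_{\Omega'\setminus\mathcal O}^2\lesssim\frac{k_0}{k}(\|h\|+\sigma)^2.$$
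Together with (12) for the second block, these bounds show that
$$\|\tilde\Phi(w)-\mathcal Jh\|\le C(\eta\|h\|+\sigma).\tag{15}$$

**Contraction.** Choose a constant $\gamma\le\|\mathcal J\|^{-2}$. The set $\mathbb B$ is convex, contains $w^*$ and lies in $w^*+\mathbb H$. Projection onto it is therefore the projection onto $w^*+\mathbb H$, followed by a nonexpansive map that fixes $w^*$. By (14) and (15),
$$\|w_{t+1}-w^*\|\le(1-\gamma c_0^2+C\gamma\eta)\|w_t-w^*\|+C\gamma\sigma.$$
Choose $\eta\le\min\{c_0^2/(2C),1/2\}$, and then take $K$ large. This proves Theorem 4.

Since $\|w_0-w^*\|\le1$, iterating (4) gives $\|h\|\lesssim e^{-cT}+\sigma$ for $h=w_T-w^*$. Finally,
$$\hat L_T-L=\frac{(U'\diamond V'-U^*\diamond V^*)-L\circ(xy^\top-x^*y^{*\top})}{xy^\top}.$$
Every slice of $L$ has bounded root mean square. Hence
$$\|\hat L_T-L\|_{\rm av}\lesssim\|h\|+\|\alpha\|_{\rm av}+\|\beta\|_{\rm av}\lesssim\|h\|/\tau.$$
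A union bound over the groups of Section 3.2 proves Theorem 1. ∎

### A.6. Proofs of Theorems 2 and 3

*Theorem 2.* Condition on $V$ and $\xi$. Almost surely $[V]$ has full column rank, so $L$ determines $P\in\mathbb R^{d_1R}$.

Fix a saturation pattern with $|\Omega|<d_1R$. Within this pattern, $Y$ depends on $P$ only through $|\Omega|$ linear functionals. These have a common nonzero kernel vector. On each line parallel to that vector, the estimator is correct for at most one $P$ having this pattern. By Fubini's theorem, such $P$ form a null set.

There are finitely many patterns, so
$$\mathbb P(\hat L=L)\le\mathbb P(|\Omega|\ge d_1R)\le\frac{\mathbb E|\Omega|}{d_1R}.$$
An entry is unsaturated with probability at most $\tau\,\mathbb E(\sqrt R/|v_j|)\lesssim\tau$, because $R\ge2$. Hence $\mathbb E|\Omega|\lesssim\tau N$, which proves the claim. ∎

*Theorem 3.* Comparison with the point $(Y,0)$ gives
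$$\|\hat L\|_\star\le\|Y\|_\star\le\sqrt{d_2}\,\|Y\|_{\rm F}\le\tau\sqrt{d_2N}.$$
The Gaussian norm bound at each frequency gives $\|L\|_{\rm sp}\lesssim\sqrt{N/r}$ w.h.p. By duality, $\langle\hat L,L\rangle\lesssim\tau N\sqrt{d_2/r}$. Now use $\|\hat L-L\|_{\rm F}^2\ge\|L\|_{\rm F}^2-2\langle\hat L,L\rangle$. ∎

## References

[1] A. Wang, Z. Jin, G. Tang, Robust tensor decomposition via t-SVD: Near-optimal statistical guarantee and scalable algorithms, Signal Process. 167 (2020) 107319.

[2] M.E. Kilmer, K. Braman, N. Hao, R.C. Hoover, Third-order tensors as operators on matrices: a theoretical and computational framework with applications in imaging, SIAM J. Matrix Anal. Appl. 34 (2013) 148–172.

[3] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, S. Yan, Tensor robust principal component analysis with a new tensor nuclear norm, IEEE TPAMI 42 (2020) 925–938.

[4] Z. Zhang, S. Aeron, Exact tensor completion using t-SVD, IEEE TSP 65 (2017) 1511–1526.

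[5] T. Teshima, M. Xu, I. Sato, M. Sugiyama, Clipped matrix completion: a remedy for ceiling effects, in: AAAI, 2019, arXiv:1809.04997.

[6] H. Liu, P. Wang, L. Huang, Q. Qu, L. Balzano, Symmetric matrix completion with ReLU sampling, in: ICML, 2024, arXiv:2406.05822.

[7] S. Bhattacharya, S. Chatterjee, Matrix completion with data-dependent missingness probabilities, IEEE Trans. Inf. Theory 68 (2022), arXiv:2106.02290.

[8] M.A. Davenport, Y. Plan, E. van den Berg, M. Wootters, 1-bit matrix completion, Inf. Inference 3 (2014) 189–223.

[9] A. Ganesh, J. Wright, X. Li, E.J. Candès, Y. Ma, Dense error correction for low-rank matrices via principal component pursuit, in: ISIT, 2010, arXiv:1001.2362.

[10] R.H. Keshavan, A. Montanari, S. Oh, Matrix completion from a few entries, IEEE Trans. Inf. Theory 56 (2010) 2980–2998.

[11] Y. Plan, R. Vershynin, The generalized Lasso with non-linear observations, IEEE Trans. Inf. Theory 62 (2016) 1528–1537.

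[12] R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, Ann. Math. Stat. 35 (1964) 876–879.

[13] X. Yi, D. Park, Y. Chen, C. Caramanis, Fast algorithms for robust PCA via gradient descent, in: NIPS, 2016.

[14] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[15] W.-K. Chen, N. Dafnis, G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, Adv. Math. 280 (2015) 643–689.

[16] F. Krahmer, S. Mendelson, H. Rauhut, Suprema of chaos processes and the restricted isometry property, Commun. Pure Appl. Math. 67 (2014) 1877–1904.

[17] M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Commun. Pure Appl. Math. 61 (2008) 1025–1045.

[18] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[19] R. Naik, N. Trivedi, D.A. Tarzanagh, L. Balzano, Truncated matrix completion: an empirical study, in: EUSIPCO, 2022.
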